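# Provably Robust Conformal Prediction with Near-Optimal Efficiency, with or without Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust conformal prediction guarantees coverage under bounded adversarial perturbations, but its prediction sets can be very large. Yan, Romano and Weng (2024) shrink them by transforming the score (PTT) and by retraining the model (RCT). Neither method is guaranteed to approach the smallest possible sets. We give such a guarantee for every data distribution in every dimension. Our benchmark is the best of all robust predictors, with unlimited computation and exact verification, on data carrying Gaussian noise of a chosen level $\sigma$. First, we show that this benchmark can be reached *without training*, by recursively adding noise and calling an accurate denoiser. The number of calls is very large, but it is independent of the dimension and depends on the labels only through the optimal set size. Second, we show that the best predictor in any VC class can be matched to accuracy $O(\gamma)$ at radius $\epsilon$ by $\lceil\epsilon^2/(\sigma\gamma)^2\rceil$ rounds of ordinary weighted training. Neither method searches for adversarial examples. Finally, for a dimension-free choice of $\sigma$, the training-free method matches randomized smoothed conformal prediction with *any* trained base model, up to arbitrarily small losses in radius, coverage and size.

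## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns a classifier into a set of labels that contains the truth with a prescribed probability. Its robust version requires

$$\mathbb P[y_{n+1}\in C(\tilde x_{n+1})]\ge 1-\alpha \tag{1}$$

when an attacker replaces the test input $x_{n+1}$ by any $\tilde x_{n+1}$ within $\ell_2$ distance $\epsilon$. Gendler et al. (2022) approached (1) with Randomized Smoothed Conformal Prediction (RSCP). Yan et al. (2024) made the guarantee valid under Monte Carlo sampling (RSCP+), and observed that the resulting sets often contain every label. They proposed two remedies: Post-Training Transformation (PTT) and Robust Conformal Training (RCT).

Both remedies work well in experiments, but they leave two questions open. (i) *How much can be achieved after training?* PTT is shown to be optimal in a one-dimensional example, and it enlarges the sets in another example. (ii) *Can the training problem be solved?* RCT runs gradient descent on a nonconvex surrogate and has no guarantee on set size.

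In this paper, we answer both questions. Let $P_\sigma$ be the data distribution with $\mathcal N(0,\sigma^2I)$ noise added to the input. Let $\mathrm{OPT}_{P_\sigma}(\alpha)$ be the smallest average size of any predictor with robust coverage $1-\alpha$ on $P_\sigma$. We construct a predictor that satisfies (1) and, with high probability, has

$$\text{average size}\ \le\ (1+\gamma)\,\mathrm{OPT}_{P_\sigma}(\alpha-6\gamma). \tag{2}$$

The radius $\epsilon$ is the same on both sides, and nothing is assumed about the distribution. Our contributions are as follows.

1. We give a Monte Carlo certificate that is convex in the score and never exceeds the exact robust error on noisy data (Sec. 3).
2. We propose the Recursive Denoising Transformation (RDT), which attains (2) from a pretrained denoiser and a calibration set, with a dimension-free number of calls (Theorems 3 and 6). The same argument reduces robust conformal training to ordinary training (Theorem 5).
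3. We show that RDT matches RSCP with any base model, however it was trained (Theorem 7). In contrast, every transformation of the noisy Bayes classifier's scores at the same noise level can be worse by a factor proportional to the number of labels (Proposition A.1).

## 2 Background and related works

### 2.1 Robust conformal prediction

Let $(X,Y)\sim P$ on $\mathbb R^d\times[K]$. A *predictor* $C$ is a possibly randomized Borel map from inputs to subsets of $[K]$. As usual for smoothing methods, the attacker knows the label and the predictor, but not the fresh test-time randomness. Define

$$\mathrm{Err}_P(C)=\mathbb E\sup_{\|v\|_2\le\epsilon}\mathbb P[Y\notin C(X+v)\mid X,Y],\qquad \mathrm{Size}_P(C)=\mathbb E|C(X)|,$$

and $\mathrm{OPT}_P(\alpha)=\inf\{\mathrm{Size}_P(C):\mathrm{Err}_P(C)\le\alpha\}$. The supremum is universally measurable, so the expectation is defined.

Work after Yan et al. (2024) has improved the certificate for a given score. It uses the score's distribution function (Zargarbashi et al., 2024), binarization (Zargarbashi and Bojchevski, 2025), or a single noisy test input (Zargarbashi et al., 2025; 2026). Our subject is how to obtain the best score.

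### 2.2 Randomized smoothing

Throughout, $\delta\sim\mathcal N(0,\sigma^2I_d)$, and $P_\sigma$ is the law of $(X+\delta,Y)$. With $\Phi$ the standard Gaussian cdf, put

$$r=\epsilon/\sigma,\qquad \psi(p)=\Phi(\Phi^{-1}(p)+r).$$

We use two known facts, which hold for all $d$, $\sigma$ and $\epsilon$.

**Fact 1** (Cohen et al., 2019; Salman et al., 2019). For Borel $f:\mathbb R^d\to[0,1]$, the function $x\mapsto\sigma\Phi^{-1}(\mathbb Ef(x+\delta))$ is 1-Lipschitz or identically $\pm\infty$. In particular, $\mathbb Ef(x+v+\delta)\le\psi(\mathbb Ef(x+\delta))$ for $\|v\|_2\le\epsilon$.

**Fact 2** (Gaussian isoperimetry and concentration; Borell, 1975; Boucheron et al., 2013). If $A$ is Borel and $B_\epsilon$ is the ball of radius $\epsilon$, then $\mathbb P[x+\delta\in A+B_\epsilon]\ge\psi(\mathbb P[x+\delta\in A])$. If $g$ is 1-Lipschitz and $t\ge0$, then $\mathbb P[g(\delta)\ge\mathbb Eg(\delta)+\sigma t]\le e^{-t^2/2}$.

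Since $\psi'(p)=\exp(-r\Phi^{-1}(p)-r^2/2)$, the function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(1)=1$. Gaussian integration gives the two identities below, and Cauchy–Schwarz gives the inequality:

$$\int_0^1\psi'\ln\psi'=\frac{r^2}{2},\qquad \int_0^1(\psi')^2=e^{r^2},\qquad \psi(p)\le\sqrt{p\,e^{r^2}}. \tag{3}$$

### 2.3 Robust learning and denoised smoothing

The closest algorithmic work is that of Feige, Mansour and Schapire (2015), in which the attacker has finitely many options per input. They reduce robust learning to weighted risk minimization by reweighting these options, and they give local inference algorithms when the distribution is known. We borrow both the reweighting and the idea of computing a global solution locally. Their costs, like those of Attias et al. (2019) and Montasser et al. (2020), grow with the number of options. For a discretized ball this number is exponential in $d$. Our new step is to replace the ball by an attacker whose relative entropy is at most $r^2/2$, with no loss against the benchmark.

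Comparison with the optimum on noisy data follows the smoothed learning model of Chandrasekaran et al. (2024). Lange et al. (2026) study agnostic robust learning under distributional assumptions, such as Gaussian inputs.

Denoised smoothing puts a diffusion model in front of an ordinary classifier (Carlini et al., 2023), and may take a vote over posterior samples (Xiao et al., 2023). Cardoso et al. (2026) tilt the posterior toward confident predictions and give conditions under which this improves the certificate. These works do not compare with the best robust predictor.

## 3 Challenge 1: a tight and convex certificate

The robust error is hard to optimize because it contains a supremum over a $d$-dimensional ball. In this section, we replace it by a quantity that can be sampled.

A *score* is a Borel function $S(z,\omega,y)\in[0,1]$, where $\omega$ is a random seed. It defines the predictor

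$$C_S(x)=\{y:S(x+\delta,\omega,y)\le U\},\qquad U\sim\mathrm{Unif}[0,1].$$

Thus $\mathbb P[y\notin C_S(x)]=\mathbb ES(x+\delta,\omega,y)$. The size of $C_S$ is affine in $S$, and its robust error is convex in $S$.

Fix a number $N$ of Monte Carlo samples. Put $c_j=\psi(j/N)-\psi((j-1)/N)$, so that $c_1\ge\dots\ge c_N$ and $\sum_jc_j=1$. Let $\mathcal W$ be the convex hull of all permutations of $c$. For $s\in[0,1]^N$ with sorted entries $s_{[1]}\ge\dots\ge s_{[N]}$, define

$$L(s)=\sum_jc_js_{[j]}=\max_{w\in\mathcal W}\langle w,s\rangle=\int_0^1\psi\Big(\frac{\#\{j:s_j>u\}}N\Big)du. \tag{4}$$

The second equality is the rearrangement inequality. The third follows from $s_{[j]}=\int_0^1\mathbf 1\{s_{[j]}>u\}\,du$.

A *bundle* consists of an example $(X,Y)\sim P$, noisy copies $Z_j=X+\delta_j$, and seeds $\omega_j$, for $j\le N$. All noises and seeds are drawn independently. Our certificate is

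$$\mathrm{Cert}(S)=\mathbb E\,L\big((S(Z_j,\omega_j,Y))_{j\le N}\big).$$

**Theorem 1.**

(a) *For every score $S$, $\ \mathrm{Err}_P(C_S)\le\mathrm{Cert}(S)+e^{r^2/2}/(2\sqrt N)$.*

(b) *For every predictor $C$, the score $q(z,y)=\mathbb P[y\notin C(z)]$ satisfies $\mathrm{Cert}(q)\le\mathrm{Err}_{P_\sigma}(C)$ and $\mathrm{Size}_P(C_q)=\mathrm{Size}_{P_\sigma}(C)$.*

*Proof of Theorem 1.* Condition on $(X,Y)=(x,y)$.

(a) Let $p_u=\mathbb P[S(x+\delta,\omega,y)>u]$, and let $\hat p_u$ be the corresponding frequency in the bundle. Apply Fact 1 to $z\mapsto\mathbb P_\omega[S(z,\omega,y)>u]$ and integrate over $u$. This gives

$$\sup_{\|v\|_2\le\epsilon}\mathbb ES(x+v+\delta,\omega,y)\le\int_0^1\psi(p_u)\,du.$$

By (4), the conditional mean of $L$ is $\int_0^1\mathbb E\psi(\hat p_u)\,du$. The two integrands agree when $p_u=0$. When $p_u>0$, concavity and monotonicity give $\psi(\hat p_u)\ge\psi(p_u)\min\{1,\hat p_u/p_u\}$. Hence, by (3),

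$$\psi(p_u)-\mathbb E\psi(\hat p_u)\le\frac{\psi(p_u)}{p_u}\,\mathbb E(p_u-\hat p_u)_+\le\frac{\psi(p_u)}{p_u}\cdot\frac12\sqrt{\frac{p_u}N}\le\frac{e^{r^2/2}}{2\sqrt N}.$$

(b) Define $p_u,\hat p_u$ for the score $q$, and let $A_u=\{z:q(z,y)>u\}$. Jensen's inequality and Fact 2 give

$$\mathbb E\psi(\hat p_u)\le\psi(p_u)\le\mathbb P[x+\delta\in A_u+B_\epsilon]=\mathbb P\Big[\sup_{\|v\|_2\le\epsilon}q(x+\delta+v,y)>u\Big].$$

Integrate over $u$ and $(x,y)$. The identity for the size follows from the definitions. ∎

**Remark.** The population bound in (a) is the distribution-function certificate of Kumar et al. (2020). Ford et al. (2019) used isoperimetry to relate noise errors to adversarial errors. Bungert et al. (2023) showed that concave functions of error probabilities have convex extensions. What matters here is that Facts 1 and 2 involve the same $\psi$, so minimizing the certificate loses no radius against the benchmark.

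## 4 Challenge 2: optimal efficiency

Fix $\gamma\in(0,1/2]$ and set

$$N=\lceil e^{r^2}/\gamma^2\rceil,\qquad T=\lceil r^2/\gamma^2\rceil.$$

The error term in Theorem 1(a) is then at most $\gamma/2$. As in conformal training (Stutz et al., 2022) and RCT, we trade coverage against size with a weight $\lambda>0$:

$$J_\lambda(S)=\mathrm{Cert}(S)+\lambda\,\mathrm{Size}_P(C_S).$$

We minimize $J_\lambda$ first without training and then with training. Calibration will choose $\lambda$.

### 4.1 Reweighting the noisy copies

**Intuition.** By (4), the certificate describes an attacker who distributes weight over the $N$ noisy copies. We let this attacker gradually shift weight toward the copies on which the true label has been missed.

Write $\mathrm{KL}(w)=\sum_jw_j\ln(Nw_j)$ and $\kappa=2r/\sqrt T$. For $a\in\mathbb R^N$, define

$$w(a)=\arg\max_{w\in\mathcal W}\{\langle w,a\rangle-\mathrm{KL}(w)/\kappa\}. \tag{5}$$

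The maximizer is unique, so permuting $a$ permutes $w(a)$ in the same way. Every $w\in\mathcal W$ satisfies

$$\mathrm{KL}(w)\le r^2/2,\qquad Nw_j\le\gamma N\quad\text{for all }j. \tag{6}$$

For the first bound, convexity gives $\mathrm{KL}(w)\le\mathrm{KL}(c)$. Jensen's inequality on each interval $[(j-1)/N,j/N]$ then gives $\mathrm{KL}(c)\le\int_0^1\psi'\ln\psi'$. For the second bound, $Nw_j\le N\psi(1/N)\le\sqrt{Ne^{r^2}}\le\gamma N$.

The next lemma is the standard regularized-leader bound (Shalev-Shwartz, 2012), applied to $\mathcal W$.

**Lemma 2.** *Let $\ell^1,\dots,\ell^T\in[0,1]^N$ and $w^t=w(\ell^1+\dots+\ell^{t-1})$. Then*

$$L\Big(\frac1T\sum_t\ell^t\Big)\le\frac1T\sum_t\langle w^t,\ell^t\rangle+\frac\gamma2.$$

*Proof of Lemma 2.* Let $\Psi(a)$ be the maximum value in (5). The uniform vector lies in $\mathcal W$, so $\Psi(0)=0$. By Pinsker's inequality, $\mathrm{KL}$ is 1-strongly convex in the $\ell_1$ norm. Take $w\in\mathcal W$ and $\ell\in[0,1]^N$, and put $b=\|w-w(a)\|_1$. Then

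$$\langle w,a+\ell\rangle-\frac{\mathrm{KL}(w)}\kappa\le\Psi(a)-\frac{b^2}{2\kappa}+\langle w(a),\ell\rangle+\frac b2\le\Psi(a)+\langle w(a),\ell\rangle+\frac\kappa8.$$

Maximizing over $w$ and summing over the rounds gives $\Psi(\sum_t\ell^t)\le\sum_t\langle w^t,\ell^t\rangle+T\kappa/8$. By (4) and (6), the left side is at least $T\,L(\frac1T\sum_t\ell^t)-r^2/(2\kappa)$. Finally, $r^2/(2\kappa T)+\kappa/8=r/(2\sqrt T)\le\gamma/2$. ∎

### 4.2 Recursive Denoising Transformation (RDT)

A *denoiser* $D$ maps a noisy input $z$ to a random labeled example $(x',y')$. It could be a diffusion sampler followed by a label drawn from an ordinary classifier. Its error is

$$\eta=\mathbb E_Z\,\mathrm{TV}\big(D(Z),\ \mathrm{Law}(X,Y\mid Z)\big),\qquad Z=X+\delta.$$

This is an average over Gaussian-noised clean data. We assume nothing about $D$ at worst-case inputs.

**Key idea.** The best response to the attacker's weights at $z$ thresholds a weighted posterior probability, which the denoiser can estimate. The weights depend only on the earlier responses at other noisy copies of the same example. We compute these responses recursively.

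**Transformation.** Let $m=\lceil N^3/\lambda\rceil$. A seed consists of independent blocks $\omega^{(1)},\dots,\omega^{(T)}$. We define sets $h_t(z,\omega)\subseteq[K]$, where $h_t$ uses only the first $t$ blocks. After computing $h_1,\dots,h_{t-1}$ at $(z,\omega)$, repeat the following steps $m$ times independently, taking all new randomness from $\omega^{(t)}$.

- **Step 1 (denoise).** Draw $(x',y')\sim D(z)$.
- **Step 2 (add noise).** Put $(z_1,\omega_1)=(z,\omega)$. For $j=2,\dots,N$, draw $z_j=x'+\delta_j$ and a fresh seed $\omega_j$.
- **Step 3 (recurse).** Compute $a_j=\#\{s<t:y'\notin h_s(z_j,\omega_j)\}$ for each $j$.
- **Step 4 (vote).** Give the label $y'$ a vote of weight $N\,w(a)_1$.

Let $\hat\pi_t(y)$ be the total vote for $y$, divided by $m$. Set

$$h_t(z,\omega)=\{y:\hat\pi_t(y)\ge\lambda\},\qquad S_\lambda(z,\omega,y)=\frac1T\sum_{t=1}^T\mathbf 1\{y\notin h_t(z,\omega)\}.$$

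In the first round all votes have weight one, so $h_1$ is ordinary posterior voting.

**Theorem 3** (Optimality without training). *One evaluation of $S_\lambda$, for all labels together, takes at most $(mN)^T$ denoiser calls. If $\eta\le1/(4N)$, then for every predictor $C$,*

$$J_\lambda(S_\lambda)\le\mathrm{Err}_{P_\sigma}(C)+\lambda\,\mathrm{Size}_{P_\sigma}(C)+2\gamma. \tag{7}$$

*Proof of Theorem 3.* Let $Q_t$ be the number of calls needed for $h_1,\dots,h_t$ at one pair $(z,\omega)$. Then $Q_0=0$ and

$$Q_t\le Q_{t-1}+m+m(N-1)Q_{t-1}\le m+mNQ_{t-1}.$$

Since $N\ge2$, this gives $Q_T\le(mN)^T$.

*Reduction to one round.* Draw a bundle from the true distribution. Put

$$s_t(z,\omega,y)=\mathbf 1\{y\notin h_t(z,\omega)\},\qquad \ell^t_j=s_t(Z_j,\omega_j,Y),$$

and define $w^t$ as in Lemma 2. For any score $s$, let

$$F_t(s)=\mathbb E\sum_jw^t_j\,s(Z_j,\omega_j,Y)+\lambda\,\mathrm{Size}_P(C_s).$$

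Lemma 2 gives $J_\lambda(S_\lambda)\le\frac1T\sum_tF_t(s_t)+\gamma/2$. Let $q$ be the score of $C$ from Theorem 1(b). Since $w^t\in\mathcal W$, Eq. (4) and Theorem 1(b) give

$$F_t(q)\le J_\lambda(q)\le\mathrm{Err}_{P_\sigma}(C)+\lambda\,\mathrm{Size}_{P_\sigma}(C).$$

It therefore suffices to prove $F_t(s_t)\le F_t(q)+3\gamma/2$ for each $t$.

*The weighted posterior.* Fix $t$ and define

$$\pi(y)=\mathbb E\big[Nw^t_1\,\mathbf 1\{Y=y\}\ \big|\ Z_1,\omega_1\big].$$

The copies in the bundle are exchangeable, and $w(\cdot)$ commutes with permutations. Hence

$$F_t(s)=\lambda K+\mathbb E\sum_y(\pi(y)-\lambda)\,s(Z_1,\omega_1,y). \tag{8}$$

Let $b(x',y')$ be the expected vote in Steps 2–4 at $(z,\omega)=(Z_1,\omega_1)$ when Step 1 returns $(x',y')$. It depends on $\omega_1$ only through the first $t-1$ blocks. By (6), it lies in $[0,\gamma N]$.

Given $(X,Y,Z_1,\omega_1)$, the other copies in the bundle have exactly the law used in Step 2. The seed $\omega_1$ is independent of $(X,Y,Z_1)$. Thus $\pi(y)$ is the mean of $b(x',y')\mathbf 1\{y'=y\}$ under $\mathrm{Law}(X,Y\mid Z_1)$. Let $\bar\pi(y)$ be the mean of the same function under $D(Z_1)$. Then

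$$\mathbb E\|\pi-\bar\pi\|_1\le2\gamma N\eta\le\gamma/2. \tag{9}$$

Condition on $Z_1$ and the first $t-1$ blocks of $\omega_1$. The vector $\hat\pi=\hat\pi_t$ computed at $(Z_1,\omega_1)$ is then an average of $m$ independent vectors. Each has mean $\bar\pi$ and Euclidean norm at most $\gamma N$. Therefore

$$\mathbb E\|\hat\pi-\bar\pi\|_2\le\gamma N/\sqrt m. \tag{10}$$

*The cost of thresholding.* Let $\Delta$ be the symmetric difference of $\{y:\hat\pi(y)\ge\lambda\}$ and $\{y:\bar\pi(y)\ge\lambda\}$. Both vectors are nonnegative and sum to at most $\gamma N$, so $|\Delta|\le2\gamma N/\lambda$. For $y\in\Delta$ we have $|\bar\pi(y)-\lambda|\le|\bar\pi(y)-\hat\pi(y)|$.

Among $s\in[0,1]^K$, the sum $\sum_y(\bar\pi(y)-\lambda)s(y)$ is minimized by $\mathbf 1\{\bar\pi<\lambda\}$. Evaluating the scores at $(Z_1,\omega_1)$, we obtain

$$\begin{aligned}\sum_y(\pi(y)-\lambda)(s_t(y)-q(y))&\le\|\pi-\bar\pi\|_1+\sum_{y\in\Delta}|\bar\pi(y)-\lambda|\\&\le\|\pi-\bar\pi\|_1+\sqrt{2\gamma N/\lambda}\ \|\hat\pi-\bar\pi\|_2.\end{aligned}$$

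Take expectations and use (8)–(10):

$$F_t(s_t)-F_t(q)\le\frac\gamma2+\sqrt{\frac{2\gamma^3N^3}{\lambda m}}\le\frac\gamma2+\sqrt{2\gamma^3}\le\frac{3\gamma}2.\qquad∎$$

**Remark.** Errors do not multiply along the recursion, because each round responds to the earlier rounds as they actually behave, errors included. This is why $\eta\le1/(4N)$ suffices for as many as $(mN)^T$ calls. Appendix A.2 shows that an error exponentially small in $r^2$ is necessary.

The same recursion gives a near-optimal certified classifier.

**Corollary 4.** *Suppose $\eta\le1/(4N)$. Run RDT with $m=2N^2$ and $h_t=\{\arg\max_y\hat\pi_t(y)\}$, breaking ties by a fixed rule. On input $x$, output $h_t(x+\delta,\omega)$ for a uniform $t\in[T]$. This takes at most $(2N^3)^T$ calls. Its robust error on $P$ exceeds the smallest robust error of any randomized classifier on $P_\sigma$ by at most $3\gamma$.*

*Proof of Corollary 4.* Repeat the preceding proof with $\lambda=0$ and a predictor $C$ that always outputs one label. Only the thresholding step changes. If $\hat y$ maximizes $\hat\pi$, then

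$$\sum_y\pi(y)(s_t(y)-q(y))\le\max_y\pi(y)-\pi(\hat y)\le\|\pi-\bar\pi\|_1+\sqrt2\,\|\hat\pi-\bar\pi\|_2.$$

By (9) and (10), the expectation is again at most $3\gamma/2$. The classifier omits each label with the same probability as $C_S$ for $S=\frac1T\sum_ts_t$. Theorem 1(a) completes the proof. ∎

### 4.3 Reweighted Training (RWT)

If retraining is allowed, neither the denoiser nor the recursion is needed. Let $\mathcal H$ be a class of deterministic set predictors satisfying the usual measurability conditions. Let $\mathrm{VC}(\mathcal H)\ge1$ be the VC dimension of the sets $\{(z,y):y\in h(z)\}$.

Draw $n$ training bundles $(y_i,z_{i1},\dots,z_{iN})$. In round $t$, put $w^{i,t}=w(a^{i,t})$, where $a^{i,t}_j=\#\{s<t:y_i\notin h_s(z_{ij})\}$. Then choose

$$h_t\in\arg\min_{h\in\mathcal H}\ \sum_{i=1}^n\Big[\sum_jw^{i,t}_j\,\mathbf 1\{y_i\notin h(z_{ij})\}+\lambda|h(z_{i1})|\Big]. \tag{11}$$

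This is ordinary weighted binary classification of input–label pairs. RWT returns $S_\lambda(z,y)=\frac1T\sum_t\mathbf 1\{y\notin h_t(z)\}$.

**Theorem 5** (Robust training reduces to ordinary training). *There is a universal constant $c_0$ such that, if*

$$n\ge c_0\,(1+\lambda K)^2\ \frac{T\,\mathrm{VC}(\mathcal H)\ln(nNK)+\ln(2/\beta)}{\gamma^2},$$

*then with probability at least $1-\beta$, the output of RWT satisfies (7) for every $C\in\mathcal H$.*

*Proof of Theorem 5.* Let $\hat J(S)$ be the training average of

$$L\big((S(z_{ij},y_i))_j\big)+\lambda\sum_y(1-S(z_{i1},y)).$$

This loss lies in $[0,1+\lambda K]$ and has mean $J_\lambda(S)$. Fix $C\in\mathcal H$ with score $q$. Apply Lemma 2 to each bundle, then the minimality in (11), and then (4). This gives $\hat J(S_\lambda)\le\hat J(q)+\gamma/2$.

Consider all averages of $T$ scores from $\mathcal H$, a class that includes $S_\lambda$ and $q$. Their training losses are determined by the values of $T$ hypotheses on $n(N+K)$ pairs. By Sauer's lemma, there are at most $(n(N+K)+1)^{T\,\mathrm{VC}(\mathcal H)}$ distinct loss vectors. For large enough $c_0$, symmetrization, Massart's lemma and McDiarmid's inequality give $\sup|\hat J-J_\lambda|\le3\gamma/4$ with probability at least $1-\beta$. Hence $J_\lambda(S_\lambda)\le J_\lambda(q)+2\gamma$, and Theorem 1(b) applies. ∎

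**Remark.** Outputting $h_t(x+\delta)$ for a uniform $t$ gives the same size and robust error as $C_{S_\lambda}$. RWT therefore needs only one model evaluation at test time.

### 4.4 Calibration

We now choose $\lambda$ from data, in the manner of risk-controlling prediction sets (Bates et al., 2021). Let $\lambda_i=2(1+\gamma)^{-i}$, and let $i_{\max}$ be the first index with $\lambda_i\le\gamma/K$. Let $S^0\equiv1$, which gives the empty set. For $i\ge1$, let $S^i$ be the RDT score $S_{\lambda_i}$.

Form bundles from $n$ i.i.d. calibration examples, independent of the denoiser. Let $\hat e_i$ be the average of $L$ over these bundles for the score $S^i$. Find the first $i\le i_{\max}$ with $\hat e_i\le\alpha-2\gamma$. Since $\hat e_0=1$, there is a $\theta\in(0,1]$ such that

$$\theta\hat e_i+(1-\theta)\hat e_{i-1}=\alpha-2\gamma.$$

Output $\hat C=C_{\hat S}$, where $\hat S=\theta S^i+(1-\theta)S^{i-1}$. If no index qualifies, output all labels.

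**Theorem 6** (Provable coverage with near-optimal size). *Let $\alpha\le1/2$, $\gamma\le\alpha/6$, $\beta\le\gamma/2$ and $n\ge\ln(2i_{\max}/\beta)/(2\gamma^2)$. For every $P$, the following hold with probability at least $1-\beta$.*

(a) *Whatever the quality of the denoiser, $\mathrm{Err}_P(\hat C)\le\alpha-\gamma/2$.*

(b) *If $\eta\le1/(4N)$ and $k=\mathrm{OPT}_{P_\sigma}(\alpha-6\gamma)$, then $\mathrm{Size}_P(\hat C)\le(1+\gamma)k$. One prediction takes at most $2(3kN^4/\gamma)^T$ denoiser calls.*

*In particular, $\hat C$ satisfies the marginal guarantee (1) for every denoiser.*

*Proof of Theorem 6.* Write $e_i=\mathrm{Cert}(S^i)$. By Hoeffding's inequality and a union bound, $|\hat e_i-e_i|\le\gamma$ for all $i\le i_{\max}$ with probability at least $1-\beta$. We work on this event. If an index $i$ is selected, then

$$\bar e:=\theta e_i+(1-\theta)e_{i-1}\in[\alpha-3\gamma,\ \alpha-\gamma].$$

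(a) Convexity of the robust error and Theorem 1(a) give $\mathrm{Err}_P(\hat C)\le\bar e+\gamma/2\le\alpha-\gamma/2$. The full label set has no error. Adding the failure probability $\beta\le\gamma/2$ proves (1).

(b) Take any $C$ with $\mathrm{Err}_{P_\sigma}(C)\le\alpha-6\gamma$, and put $k_C=\mathrm{Size}_{P_\sigma}(C)$. Size is at least coverage, so $1/2\le k_C\le K$. For every index $i$,

$$e_i+\lambda_i\,\mathrm{Size}_P(C_{S^i})\le\alpha-4\gamma+\lambda_ik_C. \tag{12}$$

For $i\ge1$ this is Theorem 3. For $i=0$ it follows from $\lambda_0k_C\ge1$.

If $\lambda_i\le\gamma/k_C$, then (12) gives $\hat e_i\le\alpha-2\gamma$. Hence some index $i$ is selected, and it satisfies $\lambda_{i-1}>\gamma/k_C$. Averaging (12) at $i$ and $i-1$ gives

$$\bar e+\lambda_i\,\mathrm{Size}_P(\hat C)\le\alpha-4\gamma+(1+\gamma)\lambda_ik_C.$$

Since $\bar e\ge\alpha-3\gamma$, we get $\mathrm{Size}_P(\hat C)\le(1+\gamma)k_C$. Letting $k_C$ decrease to $k$ proves the size bound, and also gives $\lambda_i\ge\gamma/(2k)$. The scores used therefore have $m\le3kN^3/\gamma$, and Theorem 3 bounds the calls. ∎

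The coverage and size bounds also hold for RWT, with OPT restricted to $\mathcal H$, on the event that Theorem 5 holds for every $\lambda_i$.

## 5 Comparison with other predictors

The benchmark so far is the optimum on $P_\sigma$. In this section, we relate it to predictors evaluated on the data distribution itself.

### 5.1 Can a trained model do better under RSCP?

Let $f(z,y)\in[0,1]$ be any Borel base score. It may come from PTT, RCT or any other procedure. With noise level $\rho$, threshold $\tau$ and radius $\epsilon'$, RSCP uses

$$\tilde S(x,y)=\Phi^{-1}\big(\mathbb E_{\xi\sim\mathcal N(0,I_d)}f(x+\rho\xi,y)\big),\qquad C_{\rm RSCP}(x)=\{y:\tilde S(x,y)\le\tau+\epsilon'/\rho\}.$$

Its *certified coverage* is $\mathbb P[\tilde S(X,Y)\le\tau]$. We say that it has *range* $B$ if both $\tau$ and $\tau+\epsilon'/\rho$ lie in $[-B,B]$.

**Theorem 7** (RDT matches every trained base model). *Fix $B>0$ and let*

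$$\sigma=\epsilon\cdot\min\Big\{\frac{\gamma}{4\sqrt{2\ln(K/\gamma)}},\ \frac{\sqrt\gamma}{3(1+B)}\Big\}.$$

*Under the assumptions of Theorem 6(b), with probability at least $1-\beta$,*

$$\mathrm{Size}_P(\hat C)\le(1+\gamma)\big(\mathrm{Size}_P(C_{\rm RSCP})+\gamma\big).$$

*This holds simultaneously for all $f$, $\rho$ and $\tau$ such that $C_{\rm RSCP}$ has radius $\epsilon'=(1+\gamma)\epsilon$, range $B$, and certified coverage at least $1-\alpha+7\gamma$.*

*Proof of Theorem 7.* By Theorem 6, it suffices to construct a predictor $C'$ with

$$\mathrm{Err}_{P_\sigma}(C')\le\alpha-6\gamma,\qquad \mathrm{Size}_{P_\sigma}(C')\le\mathrm{Size}_P(C_{\rm RSCP})+\gamma.$$

We do so by moving part of the smoothing noise into the data. The range condition gives $\rho\ge\epsilon/(2B)>\sigma$. Put

$$\rho'=\sqrt{\rho^2-\sigma^2},\qquad g(z,y)=\rho'\,\Phi^{-1}\big(\mathbb Ef(z+\rho'\xi,y)\big),$$

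and define $C'(z)=\{y:g(z,y)\le\rho\tau+\epsilon+\gamma\epsilon/2\}$. We claim that for every $(x,y)$:

- (i) if $\tilde S(x,y)\le\tau$, then with probability at least $1-\gamma/K$, we have $y\in C'(x+\delta+v)$ for all $\|v\|_2\le\epsilon$;
- (ii) if $y\notin C_{\rm RSCP}(x)$, then $\mathbb P[y\in C'(x+\delta)]\le\gamma/K$.

Averaging (i) gives the error bound. Summing (ii) over labels and averaging gives the size bound.

If $f(\cdot,y)$ is almost everywhere $0$ or almost everywhere $1$, both claims are immediate. Otherwise $g(\cdot,y)$ is 1-Lipschitz by Fact 1. Let $V=g(x+\delta,y)$, let $\xi_0$ be an independent standard normal variable, and put

$$W=\rho'\xi_0-V,\qquad u(a)=\Phi^{-1}(\mathbb P[W\le a]).$$

We have $\mathbb P[W\le0]=\mathbb E\Phi(V/\rho')=\mathbb Ef(x+\delta+\rho'\xi,y)$. Thus $u(0)=\tilde S(x,y)$, which we abbreviate to $s$.

By Fact 1 in dimension one, $u$ is $1/\rho'$-Lipschitz. Also, $W$ is a $\rho$-Lipschitz function of the standard Gaussian vector $(\xi_0,\delta/\sigma)$. Fact 2 therefore gives $u(a+b)\ge u(a)+b/\rho$ for $b\ge0$.

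It follows that $u$ has an inverse $R$ whose difference quotients lie in $[\rho',\rho]$. Moreover, $R(s)=0$, and $W$ has the law of $R(\xi_0)$. Hence $\mathbb EV=\mathbb E[R(s)-R(\xi_0)]$, and

$$|\mathbb EV-\rho s|\le(\rho-\rho')\,\mathbb E|s-\xi_0|\le\frac{\sigma^2}\rho(1+|s|). \tag{13}$$

Both functions $s\mapsto\rho s\pm\frac{\sigma^2}{\rho}(1+|s|)$ are increasing. Our choice of $\sigma$ gives $\frac{\sigma^2}\rho(1+B)\le\gamma\epsilon/4$. So (13) yields

$$\mathbb EV\le\rho\tau+\gamma\epsilon/4\ \text{ in case (i)},\qquad \mathbb EV\ge\rho\tau+\epsilon+3\gamma\epsilon/4\ \text{ in case (ii)}.$$

By Fact 2, $V$ deviates from its mean by at least $\gamma\epsilon/4$ in a given direction with probability at most $\gamma/K$. This proves (ii). Together with the Lipschitz property of $g$, it also proves (i). ∎

**Remark.** The comparison extends to RSCP+ in its Hoeffding form. Let $b$ be its Monte Carlo margin and $\beta_0$ its Monte Carlo failure probability. Unless RSCP+ returns every label, the threshold $\tau=\Phi^{-1}(\tau_{\rm MC}+b)$ has range $\Phi^{-1}(1-b)=O(\sqrt{\log N_{\rm MC}})$. By Hoeffding's inequality, its certified coverage is at least $\mathbb P[\hat S_{\rm RS}\le\tau_{\rm MC}]-\beta_0$. Likewise, each label in $C_{\rm RSCP}(x)$ is in the RSCP+ set with probability at least $1-\beta_0$. For fixed $\gamma$, Theorem 7 then has $r^2=O(\log(KN_{\rm MC}))$. The cost of RDT is quasi-polynomial in $KN_{\rm MC}$ and independent of $d$.

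### 5.2 Can any other predictor do better?

Suppose that the data already contain Gaussian noise of a generic strength. Then the extra smoothing costs little, and RDT competes with all predictors on the same distribution.

**Corollary 8.** *Fix any $P$ and $\sigma_0>0$, and let the data have law $P^t=P_{\sqrt t}$. Run RDT with $\sigma=\sqrt\gamma\,\sigma_0$ and a denoiser for $P^t$ with $\eta\le1/(4N)$. Then*

$$\mathrm{Err}_{P^t}(C_{S_\lambda})+\lambda\,\mathrm{Size}_{P^t}(C_{S_\lambda})\le\inf_C\big\{\mathrm{Err}_{P^t}(C)+\lambda\,\mathrm{Size}_{P^t}(C)\big\}+E(t),$$

*where $E(t)\ge0$ has average at most $4\gamma$ over $t\in[0,\sigma_0^2]$.*

*Proof of Corollary 8.* Call the infimum $G(t)$. It lies in $[0,1]$, because the empty set is allowed. It is nondecreasing, because a predictor can add noise itself. By Theorems 1(a) and 3, we may take $E(t)=5\gamma/2+G(t+\sigma^2)-G(t)$. Finally,

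$$\int_0^{\sigma_0^2}\big(G(t+\sigma^2)-G(t)\big)\,dt=\int_{\sigma_0^2}^{\sigma_0^2+\sigma^2}G-\int_0^{\sigma^2}G\le\gamma\sigma_0^2.\qquad∎$$

## 6 Conclusion

We studied how close provably robust prediction sets can come to the smallest possible ones. For every distribution, an accurate denoiser suffices to approach the optimum on noisy data, with a dimension-free number of calls. Under RSCP, training the base model then offers only an arbitrarily small further gain in efficiency. Training remains valuable for computation: RWT replaces a recursion of depth $T$ by $T$ ordinary training rounds and one evaluation at test time.

The results are theoretical, and we report no experiments. RDT is far too expensive to run with the constants proved here. Both methods have costs exponential in $\epsilon^2/\sigma^2$ or worse, and RWT assumes that the ordinary training problem (11) can be solved. We do not claim to reach $\mathrm{OPT}_P$ for every noiseless $P$. The smallest possible number of denoiser calls remains open.

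## Appendix A: Further discussion on RDT in Sec. 4.2

### A.1 Why is transforming the scores not enough?

Let $p_\sigma(\cdot\mid z)$ be the law of $Y$ given $X+\delta=z$. This is the ideal result of ordinary training with Gaussian augmentation. Call a predictor *score-based* if its output at $x$ is a randomized function of the vectors $p_\sigma(\cdot\mid x+\delta_j)$, $j\le N_{\rm MC}$. This includes RSCP+ with any PTT applied to this classifier.

**Proposition A.1.** *Let $K\ge2$, $0<\alpha\le1/2$ and $r^2\ge8\ln(4K/\alpha)$. For every $N_{\rm MC}$, there is a distribution $P$ with $\mathrm{OPT}_{P_\sigma}(\alpha/2)\le1$ on which every score-based predictor satisfies*

$$\mathrm{Size}_P(C)\ge K\big(1-\mathrm{Err}_P(C)-\alpha/2\big).$$

At level $\alpha$, score-based sets thus have average size at least $(1-3\alpha/2)K$. By Theorem 6, RDT with $\gamma=\alpha/12$ and an accurate denoiser has size at most $1+\gamma$.

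*Proof.* Put $\nu=\alpha/4$, $\Lambda=\ln\big((1-\nu)(K-1)/\nu\big)$ and $a=\sigma\sqrt\Lambda$. Draw $I$ uniformly from $[K]$. Let $Y=I$ with probability $1-\nu$, and otherwise let $Y$ be uniform on the other labels. With $\mathbf e_i$ the standard basis vectors, set

$$X=(a\mathbf e_Y,\ R\mathbf e_I)\in\mathbb R^{2K}.$$

We let $R\to\infty$. On $P_\sigma$, predicting the largest coordinate of the second block has size one and robust error at most $\nu+o(1)$. This proves the bound on OPT.

For $z=(z',z'')$, Bayes' rule gives

$$p_\sigma(y\mid z)\propto e^{az'_y/\sigma^2}\sum_i\mathbb P[Y=y\mid I=i]\,e^{Rz''_i/\sigma^2}.$$

At a noisy copy of $(u,R\mathbf e_i)$, the score vector is therefore

$$\mathrm{softmax}\big(au/\sigma^2+\Lambda\mathbf e_i+\sqrt\Lambda\,\xi+\zeta_R\big),$$

where $\xi\sim\mathcal N(0,I_K)$. The vector $\zeta_R$ depends only on $i$ and the noise in the second block, and it tends to zero almost surely. Conditioning on that noise shows that dropping $\zeta_R$ changes the law of the $N_{\rm MC}$ score vectors by $o(1)$ in total variation.

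For a clean point with $Y=I=j$, the limiting mean inside the softmax is $2\Lambda\mathbf e_j$. Let $p_{ij}$ be the probability that $C$ includes label $i$ under this limiting law.

At a point with $Y=I=i$, the attacker can move the first block from $a\mathbf e_i$ to $2a\mathbf e_j-a\mathbf e_i$. This move has length at most $\sigma\sqrt{8\Lambda}\le\epsilon$, and it also produces the mean $2\Lambda\mathbf e_j$. Bounding the minimum over $j$ by the average, we get

$$1-\mathrm{Err}_P(C)\le\nu+\frac{1-\nu}{K^2}\sum_{i,j}p_{ij}+o(1),\qquad \mathrm{Size}_P(C)\ge\frac{1-\nu}K\sum_{i,j}p_{ij}-o(1).$$

The error terms are uniform in $C$, so a large enough $R$ proves the claim. ∎

### A.2 How accurate must the denoiser be?

Take $K=2$ and many widely separated pairs of points. In each pair, the two points are at distance $\epsilon$ and have labels 1 and 2. Choose one point from each pair at random, and let $P$ be uniform on the chosen points. Then $\mathrm{OPT}_{P_\sigma}(\alpha/2)\le1$ once the separation is large.

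The denoiser that returns the nearest of all these points, with its label, has error $\Phi(-r/2)+o(1)$. It reveals nothing about which points were chosen.

Fix the number of labeled samples and let the number of pairs grow. Almost every pair is then unseen. On an unseen pair, let $p_{ij}$ be the probability of including label $i$ at point $j$. Averaged over the hidden choice, the robust coverage is at most $\frac14\sum_{i,j}p_{ij}$, while the size is $\frac12\sum_{i,j}p_{ij}$.

Any method satisfying (1) thus has average size at least $2(1-\alpha)-o(1)$ for some choice of $P$, however many calls it makes. For small $\alpha$, a guarantee like Theorem 6(b) therefore requires $\eta\le e^{-\Omega(r^2)}$.
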